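# Horizon-Free Learning in Markov Games: the Power of Reacting Within an Episode

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a polynomial-time algorithm that learns an unknown zero-sum Markov game against an arbitrary opponent, with a regret bound that does not depend on the planning horizon $H$. The game is time-homogeneous, has $S$ states and action sets of sizes $A$ and $B$, and has values at most $1$. Over $K$ episodes the regret is $\tilde O(S^{7/3}AB\,K^{2/3})$ when every episode has $H$ steps. It is $\tilde O(S^2AB\sqrt K)$ when the episode length is geometric with mean $H$. To our knowledge, bounds free of $H$ were previously known only without an opponent. Our algorithm responds to the opponent's moves during an episode, and we show that this is necessary. Every learner that fixes a Markov policy for each episode has regret $\Omega(\min\{K,\log^*H\})$, already with three states. The analysis extends the multiplicative performance difference lemma of Zhang, Ji and Du (2022) from stationary policies to adversarial play.

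## 1 Introduction

The two-player zero-sum Markov game is the basic model for learning in the presence of an opponent. The learner does not know the transitions and cannot control the other player. Its goal is to earn the minimax value of the game in each episode. Polynomial guarantees for this task go back to Brafman and Tennenholtz (2002). All the guarantees we know of grow with the planning horizon $H$, or with a substitute such as the diameter.

For Markov decision processes (MDPs), the role of the horizon is now understood. Jiang and Agarwal (2018) asked whether long horizons make learning harder when the total reward is at most $1$. Zhang, Ji and Du (2022) showed that the regret can be polynomial in the size of the MDP and contain no $H$ at all.

Their key observation is that a small *relative* error in each transition probability changes the value of a stationary policy only slightly, at every horizon. So a transition needs to be observed only a bounded number of times. Their algorithm obtains these observations by steering the system toward the transitions it has not seen.

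An opponent can block such steering. It can release information slowly and punish every attempt to get more. This raises a question whose answer, to our knowledge, was not known in either direction:

> *Against an arbitrary opponent, can the regret be polynomial in the size of the game and independent of $H$?*

| Paper | Opponent | Regret |
|---|---|---|
| Zhang, Ji and Du (2022) | none | $\tilde O(\sqrt{S^9A^3K})$ |
| Xie et al. (2020) | arbitrary | $\tilde O(\mathrm{poly}(S,A,B,H)\sqrt K)$ |
| Tian et al. (2021) | arbitrary, actions hidden | $\tilde O(\mathrm{poly}(S,A,H)K^{2/3})$ |
| Theorem 1, fixed length | arbitrary | $\tilde O(S^{7/3}AB\,K^{2/3})$ |
| Theorem 1, geometric length | arbitrary | $\tilde O(S^2AB\sqrt K)$ |
| Theorem 2, blind learners | arbitrary | $\Omega(\min\{K,\log^*H\})$ |

*Table 1: Dependence on the horizon. In our bounds, $\tilde O$ hides only powers of $\log K$.*

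### 1.1 Our Results

The answer is yes, but only for a learner that reacts to its opponent within an episode.

**Theorem 1.** *Under Assumption 1, for every $K\ge2$ and every opponent, the regret of Algorithm 1 is*

$$O\Big(S^2AB\log^2K\cdot\big(\sqrt K+\min\{\log H,\;S^{1/3}K^{2/3}\}\big)\Big)$$

*for episodes of fixed length $H$. For episodes of geometric length with mean $H$ it is $O(S^2AB\sqrt K\log^2K)$. Each step takes time $\mathrm{poly}(S,A,B,H,K)$.*

Call a learner *blind* if the law of its next action, given the history, does not depend on the opponent's actions in the current episode. A blind learner may use all states, its own actions, and everything from earlier episodes. Let $\log^*$ denote the iterated logarithm.

**Theorem 2.** *There is a constant $c>0$ such that the following holds for both kinds of episode. For all $H$, $K$ and every blind learner, there are a game with $S=3$, $A=B=2$ and total reward at most $1$, and an opponent, for which the regret is at least $\frac12\min\{K,\lfloor c\log^*H\rfloor\}$.*

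Theorem 2 covers the usual protocol, in which the learner selects a Markov policy before each episode. It also covers all learners that cannot see the opponent's actions. In these two settings no sublinear regret bound holds uniformly in $H$.

For geometric lengths, the rate in $K$ is optimal up to logarithms, by the lower bound for bandits. For fixed lengths we obtain this rate when $\log H\le\sqrt K$. For longer horizons we prove only $K^{2/3}$, and we do not know whether $\sqrt K$ is possible.

### 1.2 Related Work

**Markov games.** Learning against an arbitrary opponent is studied by Wei, Hong and Lu (2017), Xie et al. (2020) and Tian et al. (2021). Their bounds are polynomial in the diameter or the horizon. Self-play, in which the algorithm controls both players, is a different problem (Bai and Jin, 2020). So is planning in a known game with a very long horizon (Asadi and Ibsen-Jensen, 2026).

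**Dependence on the horizon.** For MDPs, Wang et al. (2020) and Zhang, Ji and Du (2021) reduced the dependence to $\mathrm{polylog}\,H$. Li, Wang and Yang (2021) removed it at a cost exponential in $S$. Zhang, Ji and Du (2022) removed it at polynomial cost.

**Comparison with Zhang, Ji and Du (2022).** We take from that paper the use of relative error, and the division of transitions into known and unknown according to their own counts. Their multiplicative lemma concerns one fixed stationary policy. Here neither player is stationary, and Lemma 3 supplies the needed extension by a different argument. Their sample collection stage is unavailable against an opponent, and we replace it by a price on optimism.

**Other ideas we use.** Relative perturbation bounds for stationary distributions and discounted games are due to O'Cinneide (1993) and Solan (2003). Choosing a model by value minus a data-dependent penalty goes back to Kumar and Becker (1982), and Liu et al. (2023) use it in Markov games. The need to react to the opponent recalls the Big Match (Blackwell and Ferguson, 1968) and the strategies of Mertens and Neyman (1981). Replacing a deadline by a sum of memoryless stages follows Carr (1998). The nested scales in our lower bound are in the spirit of Bun et al. (2015).

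## 2 Preliminaries

**Notation.** Vector inequalities are entrywise. We write $pU$ for an inner product and $\operatorname{val}$ for the value of a matrix game in which the row player maximizes. A map is *nonexpansive* if it is $1$-Lipschitz in $\|\cdot\|_\infty$.

**Episodic Markov games.** Each episode starts in a state $s_\circ$. In state $s$, the learner and the opponent simultaneously choose actions $a$ and $b$. Put $z=(s,a,b)$. The learner earns $r(z)\in[0,1]$, and the next state is drawn from $P_z$. Both actions and the next state are then revealed. As in Zhang, Ji and Du (2022), $r$ is known and $P$ is not.

An *edge* is a pair $e=(z,j)$, where $j$ is a state. Its probability is $P_e=P_z(j)$. There are $D=S^2AB$ edges.

An episode of *fixed length* has $H$ steps. An episode of *geometric length* ends after each step with probability $1/H$. Let $V^*$ be the minimax value of the total reward of one episode.

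**Assumption 1.** *After every possible history, the minimax value of the rest of the episode is at most $1$.*

This holds in particular if the total reward of an episode is always at most $1$. Define the clipped Shapley operator

$$(\mathcal TU)(s)=\min\big\{1,\ \operatorname{val}_{a,b}[\,r(z)+P_zU\,]\big\}.$$

It is monotone and nonexpansive. By Assumption 1, the clipping has no effect on reachable states and steps. So $V^*=(\mathcal T^H0)(s_\circ)$ for fixed lengths. For geometric lengths, $V^*=v(s_\circ)$, where $v=\mathcal T((1-1/H)v)$.

**Regret.** We number the steps of all episodes consecutively by $t$, and write $s_t'$ for the state reached at step $t$. The regret is

$$\mathrm{Regret}(K)=KV^*-\mathbb E\sum_tr(z_t).$$

The opponent may know $P$, the algorithm and the whole past. Only the learner's current random action is hidden from it. We write $\mathbb E_t$ for expectation given the past and $b_t$.

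The regret is at most $K$, so in proving Theorem 1 we assume $K\ge256D^2$.

## 3 Technical Overview

An optimistic algorithm picks up a dependence on $H$ in three places.

**Source 1: Errors on frequent edges.** An episode may contain a huge number of transitions, so small estimation errors could add up. Suppose each edge probability has relative error $\eta$. The error in one Bellman backup of a function $U$ is then at most $\eta\,\mathbb E|U(s')-U(s)|$. We therefore need to bound the total absolute movement of the value along the play. The law of total variance bounds only the sum of squares, which would lose a factor $\sqrt H$. The next lemma loses nothing in $H$.

**Lemma 3 (Multiplicative performance difference, adversarial form).** *Let states $s_t$ and vectors $U_t\in[-1,1]^S$ be adapted to a filtration $(\mathcal F_t)$. Let $\tau$ be bounded with $\{t\le\tau\}\in\mathcal F_t$, and suppose $U_1\ge\dots\ge U_\tau$. Put $\Delta_t=U_t(s_{t+1})-U_t(s_t)$. Suppose that $0\le\eta\le1/(4S)$, that $f_t\ge0$, and that*

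$$\mathbb E[\Delta_t+\eta|\Delta_t|+f_t\mid\mathcal F_t]\ge0\quad\text{on }\{t\le\tau\}.$$

*Then $\mathbb E\sum_{t\le\tau}|\Delta_t|\le16S^2+4S\,\mathbb E\sum_{t\le\tau}f_t$.*

Monotonicity of $U_t$ in time plays the role that stationarity plays for Zhang, Ji and Du. The lemma lets us stop refining an edge after $\tilde O(K)$ observations.

**Source 2: Optimism about rare edges.** If an edge has not appeared in $n$ trials, an optimist gives it probability about $1/n$. These false hopes sum to $\log H$, and the opponent decides how quickly they are refuted.

The following *arena* shows the difficulty. It has one playing state, a goal that pays $1$ once, and a sink.

| | $b=0$ | $b=1$ |
|---|---|---|
| $a=0$ | stay | goal with probability $p_2$, else stay |
| $a=1$ | goal with probability $p_1$, else stay | sink |

The learner can win when $p_1p_2\gg1/H$, by playing $a=1$ with probability somewhat below $p_2$. But $p_2$ may lie at any of $\log H$ scales.

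Our remedy is to put a price on optimism. A hypothesis is a vector $q$ of caps on the edge probabilities. Its price increases with $q_en(e)$, where $n(e)$ counts the trials of $e$. At every step, the learner follows the hypothesis that maximizes value minus price *at the current state*. This priced value has three useful properties:

- It is nearly optimistic, because the truth is cheap.
- It satisfies a Bellman inequality, even though different states choose different hypotheses.
- It never increases, and it falls whenever the learner relies on an edge that keeps failing to appear.

The false hopes can therefore be charged to the total fall of a bounded function.

**Source 3: The clock.** With a fixed length, the value depends on the remaining time, so there are $SH$ functions that can fall. We replace time by a random clock with $M$ readings, where $M$ does not depend on $H$. The loss is controlled by the following lemma.

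**Lemma 4 (Horizon extension).** *Let $\mathcal J$ be a monotone nonexpansive map of $[0,1]^S$ into itself, and let $v_\ell=\mathcal J^\ell0$. Then $0\le v_\ell-v_{\ell-1}\le S/\ell$.*

For hitting times of a Markov chain, this is Proposition 1.1 of Norris, Peres and Zhai (2017).

## 4 Main Algorithm

Set

$$\iota=\lceil6\ln K\rceil,\quad L=\lceil\log_2(K^2H)\rceil,\quad c_0=12\iota,\quad c_1=c_02^{\lceil\log_2K\rceil},\quad\eta_c=\sqrt{3\iota/c}.$$

The numbers $c_0,2c_0,4c_0,\dots,c_1$ are called *checkpoints*.

**Confidence set.** An edge $e=(z,j)$ is *known* once it has been traversed $c_0$ times. Let $T_e(c)$ be the number of plays of $z$ up to and including the $c$-th traversal of $e$.

Count the plays of $z$ before step $t$ that were made while $e$ was unknown. Let $n_t(e)$ be this count rounded down to a power of two, or $0$ if the count is $0$.

The set $\mathcal C_t$ consists of the transition kernels $p$ such that, for every edge $e$,

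$$p_e\,n_t(e)\le2c_0,\qquad|p_eT_e(c)-c|\le\eta_cc\quad\text{for each checkpoint }c\text{ that }e\text{ has reached}.\tag{1}$$

These sets shrink with $t$.

**Two modes.** Let $X=\sqrt K$ for geometric lengths and $X=\iota S^{1/3}K^{2/3}$ for fixed lengths. We use *priced mode* if $L>X$ and $(L+1)^D\le2^L$. Otherwise $\log H$ is affordable, and we use *plain mode*.

In priced mode, the hypotheses and the price function are

$$\mathcal Q=\{1,2^{-1},\dots,2^{-L}\}^D,\qquad\varphi(\theta)=\alpha\ln(1+\theta/\alpha).$$

Here $\alpha=K^{-1/2}$ for geometric lengths and $\alpha=(S/K)^{1/3}$ for fixed lengths. In plain mode, $\mathcal Q$ contains only the all-ones vector, and $\varphi=0$.

**Clock.** The clock starts each episode at $M$. After each step it drops by one with probability $\lambda$, independently of everything else.

- For geometric lengths, $M=1$ and $\lambda=1/H$. The drop is the actual end of the episode.
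- For fixed lengths in plain mode, $M=H$ and $\lambda=1$.
- For fixed lengths in priced mode, $M=\lceil\iota K^{2/3}\rceil$ and $\lambda=M/((1-\gamma)H)$, where $\gamma=K^{-1/3}$.

In the last case $L\ge M$, so $H\ge2^{M-1}/K^2\ge2M$ and $\lambda\le1$.

**Priced value.** Call $q\in\mathcal Q$ *admissible* at step $t$ if $\mathcal C_t^q=\{p\in\mathcal C_t:p\le q\}$ is nonempty. For such $q$, let

$$(\mathcal T_t^qU)(s)=\min\Big\{1,\ \operatorname{val}_{a,b}\big[r(z)+\max_{p\in\mathcal C_t^q}p_zU\big]\Big\}.$$

Put $W_t^q(\cdot,0)=0$. For $1\le\ell\le M$, define $W_t^q(\cdot,\ell)\in[0,1]^S$ by

$$W_t^q(\cdot,\ell)=\mathcal T_t^q\big((1-\lambda)W_t^q(\cdot,\ell)+\lambda W_t^q(\cdot,\ell-1)\big).\tag{2}$$

The right side is a monotone contraction in $W_t^q(\cdot,\ell)$, so the solution is unique. Finally, let

$$\mathrm{price}_t(q)=\sum_e\varphi\big(q_en_t(e)\big),\qquad W_t(s,\ell)=\max_{q\text{ admissible}}\big[W_t^q(s,\ell)-\mathrm{price}_t(q)\big].\tag{3}$$

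> **Algorithm 1 (Priced optimism).** Set the clock to $M$ at the start of each episode. At step $t$, with state $s_t$ and clock reading $\ell_t$:
>
> 1. If $\ell_t=0$ or $\mathcal C_t$ is empty, play arbitrarily and go to line 4.
> 2. Let $q_t$ attain the maximum in (3) at $(s_t,\ell_t)$.
> 3. Draw $a_t$ from an optimal strategy of the matrix game that defines $W_t^{q_t}(s_t,\ell_t)$ in (2).
> 4. Observe $b_t$ and $s_t'$. Update the counts and the clock.

## 5 Regret Analysis

Call step $t$ *valid* if $t\le2^L$ and $P\in\mathcal C_t$. The valid steps form an initial segment of time. A valid step is *live* if $\ell_t\ge1$. In this section, sums over $t$ run over live steps.

**Lemma 5.** *With probability at least $1-1/K$, we have $P\in\mathcal C_t$ for all $t$. If $p,P\in\mathcal C_t$ and $e$ has reached checkpoint $c$, then $|p_e-P_e|\le4\eta_cP_e$.*

Put $\rho=D\varphi(4c_0)$. This is $0$ in plain mode and $O(D\alpha\iota)$ in priced mode. The bounds in Theorem 1 are at least a constant times $K\rho$, so we may assume $\rho\le1$. Put $\varepsilon=6S\gamma+1/K$ for fixed lengths in priced mode, and $\varepsilon=0$ otherwise.

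**Lemma 6.** *On valid steps, the following hold.*

*(a) $W_t$ takes values in $[-1,1]$ and is nonincreasing in $t$. Also $W_t(\cdot,0)\le0$ and $|W_t(s,\ell)-W_t(j,\ell)|\le1$.*

*(b) $0\le W_t(s,\ell)-W_t(s,\ell-1)\le S/\ell$.*

*(c) $W_t(s_\circ,M)\ge V^*-\rho-\varepsilon$.*

*Moreover, each episode ends with a positive clock reading with probability at most $1/K$.*

For a live step, put

$$U_t=(1-\lambda)W_t(\cdot,\ell_t)+\lambda W_t(\cdot,\ell_t-1),\qquad\Delta_t=U_t(s_t')-U_t(s_t).$$

The probability that the current hypothesis can place on unknown edges is at most

$$g_t=\sum_{e=(z_t,j)\text{ unknown}}\min\{q_t(e),\ 2c_0/n_t(e)\}.$$

Let $\eta=2/\sqrt K$, so that $4\eta_{c_1}\le\eta\le1/(4S)$.

**Lemma 7.** *There are $\omega_t\ge0$ with $\sum_t\omega_t=O(D\iota\sqrt K)$ such that, on every live step,*

$$W_t(s_t,\ell_t)\le\mathbb E_t\big[r(z_t)+g_t+\omega_t+\eta|\Delta_t|+U_t(s_t')\big].\tag{4}$$

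The next lemma is the one that removes $\log H$.

**Lemma 8.** *On every run, $\sum_tg_t=O(D\iota L)$. In priced mode, also*

$$\sum_tg_t=O\Big(DM+D\iota\min\Big\{\frac M\alpha,\ \frac{S\ln(eM)}{\alpha^2}\Big\}\Big).$$

If $t$ and $t+1$ are live steps of the same episode, let $d_t=(W_t-W_{t+1})(s_{t+1},\ell_{t+1})$ be the loss from replanning. Otherwise let $d_t=0$.

**Lemma 9.** *On every run, $\sum_td_t\le\min\{2SM,\ O(DL)\}$.*

**Proof of Theorem 1.** Write

$$R=\mathbb E\sum_tr(z_t),\qquad G=\mathbb E\sum_t(g_t+\omega_t),\qquad\Lambda=\mathbb E\sum_t|\Delta_t|.$$

Rewards are nonnegative, so the regret is at most $KV^*-R$. We may assume $R\le K$.

By Lemma 6, $U_t$ is nonincreasing within an episode, and $W_t(s_t,\ell_t)\ge U_t(s_t)$. So (4) gives the hypothesis of Lemma 3 with $f_t=r(z_t)+g_t+\omega_t$. Applying that lemma to each episode gives

$$\Lambda\le16S^2K+4S(R+G).\tag{5}$$

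Call an episode *spoiled* if it contains an invalid step or ends with a positive clock reading. By Markov's inequality, the run exceeds $2^L$ steps with probability at most $1/K$. With Lemmas 5 and 6, the expected number of spoiled episodes is therefore at most $3$.

Let $\ell_t'$ be the clock reading after step $t$. Then $\mathbb E_tU_t(s_t')=\mathbb E_tW_t(s_t',\ell_t')$. Telescoping over the live steps of one episode and using Lemma 6 gives

$$\sum\big[W_t(s_t,\ell_t)-W_t(s_t',\ell_t')\big]\ge V^*-\rho-\varepsilon-\sum d_t-\mathbb I[\text{spoiled}].$$

This also holds for an episode with no live step. Sum over episodes, take expectations, and apply (4) and (5). Since $4S\eta\le1$ and $R\le K$, we obtain

$$\mathrm{Regret}(K)\le K(\rho+\varepsilon)+20\eta S^2K+2G+\mathbb E\sum_td_t+3.$$

We now insert Lemmas 7, 8 and 9.

- In plain mode the bound is $O(D\iota(\sqrt K+L))$. Here either $L\le X$, or $L<D\log_2(L+1)$. The second case gives $L=O(D\log2D)=O(\iota\sqrt K)$.
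- In priced mode with geometric lengths, $M=1$ and the bound is $O(D\iota\sqrt K)$.
- In priced mode with fixed lengths, the bound is $O(D\iota^2S^{1/3}K^{2/3})$, and $S^{1/3}K^{2/3}<L$.

Since $L=O(\log K+\log H)$, each case gives the stated bound. The running time is treated in Appendix D. ∎

Theorem 2 is proved in Appendix E.

## 6 Conclusion

An opponent does not force the regret to depend on the horizon, provided the learner watches the opponent and replans during the episode. Without this ability, some dependence is unavoidable. Two questions remain. Is $\mathrm{poly}(S,A,B)\cdot\tilde O(\sqrt K)$ regret possible for episodes of every fixed length? Is $\log^*H$ the true dependence for blind learners?

## Appendix A. Structural Lemmas

**Proof of Lemma 3.** The argument is a discrete form of Tanaka's formula, with one kink at the value of each state. Put

$$\Phi(U,s)=\sum_i\big(U(s)-U(i)\big)^+\in[0,2S].$$

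Let $\kappa_t\le S-1$ be the number of states $i$ with $U_t(i)<U_t(s_t)$. Consider the change in $\Phi(U_t,\cdot)$ from $s_t$ to $s_{t+1}$. Each of these $\kappa_t$ terms changes by at least $\Delta_t$. The term $i=s_t$ changes by $\Delta_t^+=(\Delta_t+|\Delta_t|)/2$. The remaining terms start at zero and cannot decrease. Hence

$$\Phi(U_t,s_{t+1})-\Phi(U_t,s_t)\ge(\kappa_t+\tfrac12)\Delta_t+\tfrac12|\Delta_t|.\tag{6}$$

For $t<\tau$ we have $U_t\ge U_{t+1}$, so for every $s$,

$$\Phi(U_t,s)-\Phi(U_{t+1},s)\le S\big(U_t(s)-U_{t+1}(s)\big)\le S\|U_t-U_{t+1}\|_1.$$

The norms on the right sum to at most $2S$. So the left sides of (6) sum to at most $2S+2S^2\le4S^2$.

The factor $\kappa_t+\frac12$ is $\mathcal F_t$-measurable and lies in $[0,S]$. Taking expectations and using the hypothesis gives

$$4S^2\ge(\tfrac12-S\eta)\,\mathbb E\sum_{t\le\tau}|\Delta_t|-S\,\mathbb E\sum_{t\le\tau}f_t.$$

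Since $\frac12-S\eta\ge\frac14$, the lemma follows. ∎

**Proof of Lemma 4.** We have $v_1\ge v_0$, so $v_\ell\ge v_{\ell-1}$ by monotonicity. By nonexpansiveness, $\|v_\ell-v_{\ell-1}\|_\infty$ is nonincreasing in $\ell$. Therefore

$$\ell\|v_\ell-v_{\ell-1}\|_\infty\le\sum_{m\le\ell}\|v_m-v_{m-1}\|_1=\|v_\ell\|_1\le S.\qquad∎$$

## Appendix B. Proofs of Lemmas 5, 6 and 7

**Proof of Lemma 5.** Draw in advance an i.i.d. sequence of next states for each $z$. If $P_e=0$, the constraints (1) for $e$ hold trivially. Otherwise $T_e(c)$ is a sum of $c$ independent geometric variables with parameter $P_e$.

We use the tail bounds of Janson (2018). The probability that $P_eT_e(c)\ge xc$ for $x\ge1$, or that $P_eT_e(c)\le xc$ for $x\le1$, is at most $e^{-c(x-1-\ln x)}$. For $|x-1|\le\frac12$ we have $x-1-\ln x\ge(x-1)^2/3$. Since $\eta_c\le\frac12$, each checkpoint constraint fails with probability at most $2e^{-\iota}\le2K^{-6}$. A union bound over edges and checkpoints gives at most $1/K$.

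If no checkpoint constraint fails, then $P_en_t(e)\le P_eT_e(c_0)\le2c_0$ for all $t$. Note that no union bound over time is needed.

For the second claim, use $|p_e-P_e|\le2\eta_cc/T_e(c)$ and $P_e\ge c/(2T_e(c))$. ∎

**Proof of Lemma 6.** Let $q^*$ be the smallest element of $\mathcal Q$ with $q^*\ge P$. It is admissible on valid steps. In priced mode, $q_e^*\le\max\{2P_e,2^{-L}\}$ and $n_t(e)\le2^L$, so $q_e^*n_t(e)\le4c_0$. Thus $\mathrm{price}_t(q^*)\le\rho$ in both modes.

(a) Let $\mu\in[0,1]$ be the least admissible price. Then $W_t$ takes values in $[-\mu,1-\mu]$, and $W_t(\cdot,0)=-\mu$. As $t$ grows, the operators $\mathcal T_t^q$ decrease, and so do the solutions of (2). Prices increase and the admissible set shrinks. Hence $W_t$ is nonincreasing.

(b) Let $\mathcal J(u)$ be the solution $v$ of $v=\mathcal T_t^q((1-\lambda)v+\lambda u)$. This map is monotone. It is nonexpansive because

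$$\|v-v'\|_\infty\le(1-\lambda)\|v-v'\|_\infty+\lambda\|u-u'\|_\infty.$$

Lemma 4 gives (b) for each $W_t^q$. Subtracting constants and taking a maximum preserves both inequalities.

(c) Let $v_\ell$ solve (2) with $\mathcal T$ in place of $\mathcal T_t^q$. Since $P\in\mathcal C_t^{q^*}$, we have $W_t(\cdot,M)\ge v_M-\rho$. For the first two clocks in Section 4, $v_M(s_\circ)=V^*$, and the clock reaches zero exactly when the episode ends.

For the third clock, let $\pi(h,\ell)=\Pr[\mathrm{Bin}(h,\lambda)\ge\ell]$. We claim that

$$v_\ell\ge\mathcal T^h0-\pi(h,\ell)\quad\text{for all }h\text{ and }\ell.$$

This is clear if $h=0$ or $\ell=0$. Otherwise it follows by induction on $h$. The induction uses (2), the monotonicity and nonexpansiveness of $\mathcal T$, and the identity

$$\pi(h,\ell)=(1-\lambda)\pi(h-1,\ell)+\lambda\pi(h-1,\ell-1).$$

Take $h=\lfloor(1-2\gamma)H\rfloor$. Then $h\lambda\le(1-\gamma)M$, so a Chernoff bound gives $\pi(h,M)\le e^{-\gamma^2M/2}\le1/K$. Since $\gamma\le1/6$ and $\gamma H\ge1$, Lemma 4 gives

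$$\mathcal T^H0-\mathcal T^h0\le S(H-h)/h\le6S\gamma.$$

This proves (c). Finally, $M=(1-\gamma)H\lambda$, so $\Pr[\mathrm{Bin}(H,\lambda)<M]\le e^{-\gamma^2M/2}\le1/K$. ∎

**Proof of Lemma 7.** By (3), $W_t\ge W_t^{q_t}-\mathrm{price}_t(q_t)$ everywhere, with equality at $(s_t,\ell_t)$. The learner plays optimally in the matrix game of (2). So for every $b_t$,

$$W_t(s_t,\ell_t)\le\mathbb E_t\Big[r(z_t)+\max_{p\in\mathcal C_t^{q_t}}p_{z_t}U_t\Big].\tag{7}$$

Define $\omega_t(e)=1$ if $e$ is unknown, $\omega_t(e)=4\eta_c$ if its last checkpoint is $c<c_1$, and $\omega_t(e)=0$ otherwise. For $p\in\mathcal C_t^{q_t}$ and $z=z_t$,

$$(p_z-P_z)U_t=\sum_j(p_{z,j}-P_{z,j})\big(U_t(j)-U_t(s_t)\big).$$

Each difference of values is at most $1$ in absolute value, by Lemma 6(a). For unknown edges, use $|p_e-P_e|\le p_e+P_e$ and (1). For known edges, use Lemma 5. This gives

$$(p_z-P_z)U_t\le g_t+\sum_jP_{z,j}\Big(\omega_t(z,j)+\eta\,|U_t(j)-U_t(s_t)|\Big).$$

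Substituting in (7) proves (4), with $\omega_t=\omega_t(z_t,s_t')$.

An edge is traversed at most $c_0$ times while unknown, and at most $c$ times while its last checkpoint is $c<c_1$. Summing over checkpoints,

$$\sum_t\omega_t\le D\Big(c_0+\sum_{c<c_1}4\sqrt{3\iota c}\Big)=O(D\sqrt{\iota c_1})=O(D\iota\sqrt K).\qquad∎$$

## Appendix C. Proofs of Lemmas 8 and 9

**Proof of Lemma 8.** Fix an edge $e=(z,j)$, and let $s$ be the state in $z$. The edge contributes to $g_t$ only when it is unknown and $z_t=z$.

At most two such steps have $n_t(e)\le1$, and each contributes at most $1$. For $i\ge1$, at most $2^i$ such steps have $n_t(e)=2^i$. Call the live ones *level $i$*, and let $\theta_i$ be the largest value of $2^iq_t(e)$ among them. Level $i$ contributes at most $\min\{\theta_i,2c_0\}$. There are at most $L$ levels, which gives the first bound.

Now consider priced mode. Let $t_i$ be the last valid step with $n_t(e)=2^i$, and put

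$$\delta_i=\max_{1\le\ell\le M}\big[W_{t_{i-1}}(s,\ell)-W_{t_i}(s,\ell)\big].$$

Let $t$ be a step of level $i$ that attains $\theta_i$, so that $t_{i-1}<t\le t_i$. The hypothesis $q_t$ was already admissible at step $t_{i-1}$. Its value was then no smaller. Its price was lower by at least $\varphi(\theta_i)-\varphi(\theta_i/2)$. Since $q_t$ attains the maximum at $(s,\ell_t)$ at step $t$,

$$\delta_i\ge W_{t_{i-1}}(s,\ell_t)-W_t(s,\ell_t)\ge\varphi(\theta_i)-\varphi(\theta_i/2)\ge\tfrac14\min\{\theta_i,\alpha\}.\tag{8}$$

The last step uses $\ln\frac{1+x}{1+x/2}\ge\frac{x/2}{1+x}$.

Call level $i$ *heavy* if $\delta_i\ge\delta:=\alpha/4$. A heavy level contributes at most $2c_0$. By (8), any other level contributes at most $4\delta_i$.

Each of the $M$ sequences $t\mapsto W_t(s,\ell)$ is nonincreasing and lies in $[-1,1]$. So $\sum_i\delta_i\le2M$. The levels that are not heavy therefore contribute at most $8M$, and there are at most $8M/\alpha$ heavy levels.

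For the other bound on the number of heavy levels, let $i$ be heavy and let $\ell$ attain $\delta_i$. Consider the integers $m$ with

$$\ell\big(1-\delta/(4S)\big)<m\le\ell.$$

There are at least $\ell\delta/(4S)$ of them. By Lemma 6(b), each satisfies

$$W_{t_{i-1}}(s,m)\ge W_{t_{i-1}}(s,\ell)-S(\ell-m)/m\ge W_{t_{i-1}}(s,\ell)-\delta/2,$$

and also $W_{t_i}(s,m)\le W_{t_i}(s,\ell)$. Hence

$$\sum_{m=1}^M\frac{W_{t_{i-1}}(s,m)-W_{t_i}(s,m)}m\ge\frac{\delta^2}{8S}.$$

The left sides are nonnegative for all $i$, and their sum is at most $2\ln(eM)$. So there are at most $256S\ln(eM)/\alpha^2$ heavy levels. Summing over the $D$ edges finishes the proof. ∎

**Proof of Lemma 9.** Each of the $SM$ sequences $t\mapsto W_t(s,\ell)$ falls by at most $2$ in total. This gives the first bound.

The function $W_t$ changes only when some $n_t(e)$ changes or some edge reaches a checkpoint. On valid steps this happens $O(L)$ times per edge, and each $d_t$ is at most $2$. This gives the second bound. ∎

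## Appendix D. Running Time

In both modes $|\mathcal Q|\le2^L\le2K^2H$, so the hypotheses can be enumerated. The constraints on each $p_z$ describe a box intersected with the simplex. Testing admissibility and evaluating $\mathcal T_t^q$ therefore take polynomial time by linear programming.

We have $1/\lambda\le H$. So value iteration solves all $M$ equations (2) to accuracy $\xi$ in $O(MH\log(M/\xi))$ evaluations. Take $\xi=2^{-2L}$. Then $q_t$ and the learner's mixed action are optimal up to $O(\xi)$.

Run the analysis with the exact functions $W_t$. The only changes are additive errors $O(\xi)$ in (7) and (8). There are at most $2^L$ live steps and $DL$ levels, and $\xi\le K^{-4}$ is negligible compared with $\alpha$. So the regret bounds are unchanged.

## Appendix E. Proof of Theorem 2

We use the arena of Section 3, with play starting in the arena. The goal pays $1$ and then leads to the sink. All other rewards are zero.

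The opponent attacks the first $K_0=\min\{K,\lfloor c\log^*H\rfloor\}$ episodes. After that it plays a minimax strategy, so later episodes have nonnegative expected regret. We may assume $K_0\ge1$.

**A random game.** Let $w=\lceil\log_2(1028K_0)\rceil$. Define, backward from $m_{K_0}=1$,

$$y_k=m_k+2w,\qquad m_{k-1}=y_k2^{y_k}.$$

Since $y_{k-1}\le2^{2^{y_k}}$, we have $\log^*(2^{m_0+7})=O(K_0)$. So $H\ge2^{m_0+7}$ if $c$ is small enough.

Let $I_0=[0,m_0)$. Given $I_{k-1}$, cut it into $2^{y_k}$ intervals of length $y_k$. Choose one of them uniformly at random, and call it $J_k=[u_k,u_k+y_k)$. Let $I_k$ be $J_k$ with length $w$ removed from each end.

Let $u$ be the left endpoint of $I_{K_0}$. Then $u_k+w\le u\le u_k+y_k-w$ for every $k$. Set

$$p_2=2^{-u},\qquad p_1=2^{u+7}/H\le1.$$

**The value is large.** Suppose the learner plays $a=1$ with probability $x=p_2/8$ at every step. Whatever the opponent does, each arena step leads to the goal with probability at least $xp_1=16/H$. The goal is also at least seven times as likely as the sink.

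So the learner falls from the arena into the sink with probability at most $1/8$. The expected number of arena steps is at most $H/16$. For either kind of episode, time therefore runs out before the reward is collected with probability at most $1/16$. Thus $V^*\ge3/4$.

**The opponent.** Let $x_t$ be the learner's probability of playing $a=1$, given the history. In episode $k$, the opponent plays $b=1$ exactly when $\log_2(1/x_t)<u_k$.

**The goal is rarely reached.** Couple the play with a virtual play in which transitions to the goal are replaced by staying in the arena. The two agree until the goal is first reached. The probability that this happens in the first $K_0$ episodes is at most the expected sum, over the virtual arena steps, of the one-step goal probabilities. We split the virtual arena steps of episode $k$ into three classes.

1. *Steps with $\log_2(1/x_t)<u_k$.* Each leads to the sink with probability at least $2^{-u_k}$. So their expected number is at most $2^{u_k}$, and they contribute at most $p_22^{u_k}\le2^{-w}$.

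2. *Steps with $\log_2(1/x_t)\ge u_k+y_k$.* Each has goal probability $p_1x_t\le2^{7-w}/H$. They contribute at most $2^{7-w}$.

3. *Steps with $\log_2(1/x_t)\in J_k$.* Each has goal probability at most $p_12^{-u_k}\le2^{7+y_k-w}/H$. We show below that their expected number is at most $H2^{-y_k}$. So they contribute at most $2^{7-w}$.

To count the third class, condition on $J_1,\dots,J_{k-1}$ and on the earlier virtual episodes. These do not involve $J_k$, so $J_k$ is still uniform among $2^{y_k}$ disjoint intervals.

The learner is blind. So we can generate, independently of $J_k$, the sequence of probabilities and actions it would use if it never left the arena. Its actual arena steps form an initial segment of this sequence. Each term has $\log_2(1/x_t)\in J_k$ with probability at most $2^{-y_k}$. The episode length is independent and has mean $H$, which proves the count.

Altogether, the goal is reached in the first $K_0$ episodes with probability at most $257K_02^{-w}\le1/4$. The expected reward in those episodes is then at most $K_0/4$. Averaged over the intervals, the regret is at least $3K_0/4-K_0/4=K_0/2$. Some fixed choice of intervals achieves this bound. ∎
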